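# Scheduling Random Jobs in Slow Motion

Claude

*Autonomous unpublished manuscript*

### Release Dates and Precedence Constraints on One Machine

**Abstract.** We study nonpreemptive scheduling on one machine with release dates and precedence constraints, where the total weighted completion time is to be minimized. For fixed processing times, Schulz and Skutella obtained the performance guarantee $e+\varepsilon$ in polynomial time, and Sitters and Yang lowered it to $2+\varepsilon$. For random processing times, the best guarantee we know of is the factor 3 from 1999.

We consider independent processing times with explicitly given finite distributions and compare with an optimal adaptive policy. If the coefficients of variation are bounded by a constant, we obtain a randomized policy with guarantee $2+\varepsilon$. Without any such bound we obtain $e+\varepsilon$, and $1+\varepsilon$ if there are no precedence constraints. For fixed $\varepsilon$ and polynomially bounded input numbers, all three algorithms run in almost linear time.

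## 1 Introduction

Schulz and Skutella [SS97, Theorem 7] approximate $1|\,r_j,prec\,|\sum w_jC_j$ within a factor of $e$ in pseudo-polynomial time, and within $e+\varepsilon$ in polynomial time. We strengthen their theorem by letting the processing times be independent random variables, each revealed only when its job ends. For every fixed $\varepsilon>0$ we prove the following guarantees against an optimal adaptive policy:

- $2+\varepsilon$ if the squared coefficients of variation are at most a fixed constant $\Delta$ (Theorem 6);
- $e+\varepsilon$ with no assumption on the variances (Theorem 10);
- $1+\varepsilon$ with no assumption on the variances, if there are no precedence constraints (Theorem 11).

The first two results improve the guarantee 3 of Möhring, Schulz, and Uetz [MSU99], which to our knowledge was the best one known under either assumption. For $\Delta=0$, the first result attains the deterministic ratio of Sitters and Yang [SY18] in almost linear time, whereas they solve linear programs with exponentially many constraints. The constant 2 is optimal even for $\Delta=0$ and zero release dates, assuming the variant of the Unique Games Conjecture of Bansal and Khot [BK09] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not know whether $2+\varepsilon$ is attainable without a variance bound.

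All three policies round the same relaxation. It is a fractional schedule that branches on the observed processing times along a tree of constant size.

The model is as follows. Each job $j$ in a set $J$ of $n$ jobs has a release date $r_j\ge0$, a weight $w_j\ge0$, and a random processing time $P_j\ge0$ with mean $\mu_j>0$. The $P_j$ are independent. An acyclic digraph defines the precedence order $\prec$, and we may assume $r_j\le r_k$ for $j\prec k$. An *ideal* is a set of jobs closed under taking predecessors. We write $\mu(S)=\sum_{j\in S}\mu_j$, and likewise $w(S)$ and $P(S)$. A *policy* runs the jobs without preemption. It may use the processing times observed so far and private randomness. Its *cost* is $E(\sum_jw_jC_j)$, and OPT is the least cost of a policy.

Each distribution is given as a finite list of values and probabilities. Let $N$ count the jobs, arcs, and list entries. Let $M\ge2$ bound a common denominator of the data and the corresponding numerators. *Almost linear time* means $N^{1+o(1)}\log^{O(1)}M$, where a random draw counts as one step. This bound covers both computing the policy and making all its decisions. It hides a very large factor that depends only on $\varepsilon$ and, in Theorem 6, on $\Delta$.

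For fixed processing times, the guarantee fell from 3 [Sch96] to $e+\varepsilon$ [SS97], to $2.542$ [Sku16], and to $2+\varepsilon$ [SY18]. The analysis behind the factor 3 carries over to random processing times through a completion time LP that sees only the means [MSU99]. That LP cannot give more. Take $n$ weightless jobs, released at 0, each of length $n$ with probability $n^{-2}$ and 0 otherwise. Let them precede a job of weight 1, length $1/n$, and release date $1/2$. The LP value tends to $1/2$, while OPT tends to $3/2$. The reason is that rare long jobs cause delay but almost never fill the time before a release date. A better relaxation has to look at the distributions.

We rely on several earlier ideas. The decomposition into time scales is that of Sitters [Sit21] and Sitters and Yang [SY18]. Grouping small random items into blocks, and describing blocks by signatures through Poisson approximation, comes from work on stochastic knapsack [BGK11, LY13, FLX18]. Li [Li23] solves relaxations with precedence constraints quickly by averaging the answers of a flow oracle. Slow motion, the passage from soft to strong precedence constraints, and our two distributions for a common threshold come from [SS97], which builds on work of Goemans and on [HSW96, CMNS97]. Independent thresholds for the individual jobs appear in [GQS+02].

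Two steps are specific to the stochastic problem. First, soft precedence constraints are made strong in [SS97] by sorting on completion times, which a policy does not know in advance. We show that this conversion needs no knowledge of the future (Lemma 4). Second, when variances are unbounded, one random job cannot take the place of another. We then let each job's own realization drive the later part of its fractional processing (Lemma 9).

Sect. 2 reduces the problem to a single time scale, and Sect. 3 defines and solves the relaxation. Sects. 4, 5, and 6 contain the three roundings.

## 2 One Time Scale at a Time

Nothing is learned while the machine idles. We may therefore assume that a policy only chooses the next job, and that this job starts as early as possible. Write $k\sqsubset j$ if $k$ is chosen before $j$. The idle time before $j$ is

$$I_j=\max_{i\sqsubseteq j}\Big(r_i-\sum_{k\sqsubset i}P_k\Big).\tag{1}$$

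Whether $k\sqsubseteq j$ is decided before $k$ starts, so this event is independent of $P_k$. Hence

$$E(C_j)=E(I_j)+E\Big(\sum_{k\sqsubseteq j}\mu_k\Big).\tag{2}$$

We will also use that jobs can be *skipped*. A policy can be imitated on a subset of the jobs by privately sampling the missing processing times, and no completion time increases.

Let $K\ge2$ be an integer and $\tau=1/K$. An instance is *normalized* if $w(J)=1$, $\mu(J)\le1$, all $r_j\le1$, and all release dates and possible processing times are multiples of $\tau$.

**Lemma 1.** *Fix $\varepsilon>0$, $1\le\rho\le3$, $m=\lceil40/\varepsilon\rceil$, and $K\ge4^{m+6}$. From any instance one can compute, in almost linear time, normalized instances on disjoint sets of jobs with the induced precedence constraints, such that the following holds.*

*a) Given for each of them a policy of cost at most $\rho$ times its optimum plus $50\sqrt\tau$, one obtains a policy of cost at most $(\rho+\varepsilon)\mathrm{OPT}$ for the original instance.*

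*b) If the original jobs satisfy $\mathrm{Var}(P_j)\le\Delta\mu_j^2$, the normalized jobs satisfy $E(P_j^2)\le(1+\Delta)\mu_j^2+\tau\mu_j$.*

*Proof.* For each fixed $\delta>0$, the problem $1|\,prec\,|\sum w_jC_j$ with integer data and $\kappa$ arcs has a $(2+\delta)$-approximation algorithm with running time $\tilde O((n+\kappa)\log p_{\max})$ [Li23, Theorem 1.4]. Use it to find a 3-approximate sequence for processing times $\mu_j$ and no release dates, raising zero weights to a tiny positive value for this call. Let $D_j$ be the completion times, and put $h_j=\max\{r_j,D_j\}$. By (2),

$$\sum_jw_jh_j\le\sum_jw_jr_j+\sum_jw_jD_j\le4\,\mathrm{OPT}.$$

For a shift $s\in\{0,\dots,m-1\}$ and $i\in\mathbb Z$, let $L_i=2^{s+im}$ and $J_i=\{j:L_{i-1}<h_j\le L_i\}$. Put $\ell_j=L_{i-1}$ for $j\in J_i$. As $s$ varies, $\ell_j$ runs through the $m$ largest powers of 2 below $h_j$, whose sum is less than $2h_j$. We can thus choose $s$ with $\sum_jw_j\ell_j\le8\,\mathrm{OPT}/m$.

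The order of the groups $J_i$ respects $\prec$. Moreover, $\mu(J_i)\le L_i$, and $r_j\le L_i$ for $j\in J_i$. By skipping, the optima of the groups satisfy $\sum_i\mathrm{OPT}_i\le\mathrm{OPT}$.

A group of weight zero is run in any feasible order. In any other group, divide all times by $L_i$ and all weights by $w(J_i)$. Round the release dates up to multiples of $\tau$. Independently round each $P_j$ to one of the two neighboring multiples of $\tau$, so that the result $\hat P_j$ satisfies $E(\hat P_j\mid P_j)=P_j$. Then $E((\hat P_j-P_j)^2)\le\tau\mu_j$, which proves b).

A policy for either of these two instances can be used on the other. After running $j$, it samples the unobserved member of $(P_j,\hat P_j)$ from its conditional distribution. The partial sums of $P_j-\hat P_j$, in order of execution, form a martingale with second moment at most $\tau$. By Doob's inequality, their largest absolute value has expectation at most $2\sqrt\tau$. By (1) and (2), the two costs differ by at most $3\sqrt\tau$.

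The policy given in a) therefore has additive error at most $(3\rho+50+3)\sqrt\tau\le2^{-m}$ on the scaled group. In the original units, its cost is at most $\rho\,\mathrm{OPT}_i+L_{i-1}w(J_i)$.

Run the groups one after another. On its own, group $i$ has expected makespan at most $2L_i$. The earlier groups thus delay it by at most $4L_{i-1}$ in expectation. The total cost is at most $\rho\,\mathrm{OPT}+5\sum_jw_j\ell_j\le(\rho+\varepsilon)\mathrm{OPT}$. □

All remaining lemmas concern a normalized instance, and $K$ is treated as a constant in running times.

## 3 A Relaxation That Branches

Put $\eta=\tau^3$. A job is *small* if $\mu_j\le\eta$ and *large* otherwise. Let $J_s$ be the set of small jobs. For $x\in\mathbb R^J$ and $S\subseteq J$ we write $x[S]=\sum_{k\in S}\mu_kx_k$.

All jobs are released by time 1, so we stop the clock there. For $a=0,\dots,K$ define $t\oplus a=\min\{1,t+a\tau\}$ and $q_{ka}=\Pr(\min\{P_k,1\}=a\tau)$. Markov's inequality gives $q_k:=\Pr(P_k>0)\le K\mu_k$. Hence

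$$\sum_{k\in J}q_k\le K,\qquad q_k\le\tau^2\quad\text{for }k\in J_s.\tag{3}$$

A *shape* is a rooted tree of depth between 1 and $5K^3$. Its inner nodes, from now on simply *nodes*, are each labeled as a *wait*, as a *batch*, or with a large job. A wait has one child, for the *outcome* $a=1$. Every other node has one child for each outcome $a=0,\dots,K$. The *clock* $t_v$ is 0 at the root and $t_v\oplus a$ at child $a$ of $v$. Waits are allowed only where $t_v<1$. There are at most $K^3$ large jobs, so the number of shapes is bounded in terms of $K$.

A *plan* is a shape together with a vector $x^v\in[0,1]^J$ for each node $v$. This vector records the fractions of the jobs done after $v$. Let $\bar x^v$ be the vector of the parent, or 0 if $v$ is the root, and let $d^v=x^v-\bar x^v$. We require:

- **(P1)** At a wait, $d^v=0$. At a node labeled $k$, $d^v$ is the $k$th unit vector. At a batch, $d^v$ is nonnegative and vanishes outside $J_s$.
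- **(P2)** $x^v_j\ge x^v_k$ whenever $j\prec k$.
- **(P3)** $x^v_j=0$ whenever $r_j>t_v$.
- **(P4)** $x^v=\mathbf 1$ if some child of $v$ is a leaf.
- **(P5)** $d^v[J]\le3\eta$ at every batch.

At a node $v$ other than a wait, the outcomes are given the probabilities

$$\pi_{va}=\sum_kq_{ka}d^v_k\quad(a\ge1),\qquad\pi_{v0}=1-\lambda_v,\qquad\text{where }\lambda_v=\sum_kq_kd^v_k.$$

At a batch we have $\lambda_v\le3\tau^2<1$. These probabilities define the *nominal law* of a random root-leaf path.

The *price* $b_v$ of a node is $\tau$ for a wait and $d^v[J]$ otherwise. Let $W_v\le1$ be the total price of the waits from the root up to and including $v$. The total price of all these nodes is $B_v=W_v+x^v[J]\le2$. On a given path, let $v_j(\alpha)$ be the first node with $x^v_j\ge\alpha$, for $0<\alpha\le1$. Put

$$\Phi_j=\int_0^1B_{v_j(\alpha)}\,d\alpha=\sum_{v\text{ on the path}}b_v(1-\bar x^v_j)\in[0,2].$$

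The two expressions agree because $v$ comes no later than $v_j(\alpha)$ exactly when $\bar x^v_j<\alpha$. Let $Z_j$ be the expectation of $\Phi_j$ under the nominal law. The *value* of the plan is $\sum_jw_jZ_j$.

**Lemma 2.** *There is a plan of value at most $\mathrm{OPT}+8\tau$ in which every batch has price at most $2\eta$.*

*Proof.* Suppose that the ideal $S$ is complete and the machine is free at time $t$. Let $V(S,t)$ be the least expected value of $\sum_{j\notin S}w_j(C_j-t)$. Then $V(\emptyset,0)=\mathrm{OPT}$ and $0\le V\le2$, and $V(S,t)$ does not depend on $t$ for $t\ge1$. By skipping, $V(S',t)\le V(S,t)$ for $S'\supseteq S$.

Let $S\ne J$ and $t\in\{0,\tau,\dots,1\}$. Then $V(S,t)$ is the least value of a *move*. One move, available if $t<1$, is to wait. It has value $\tau w(J\setminus S)+V(S,t+\tau)$. The other moves run a released job $k\notin S$ whose predecessors lie in $S$, and have value

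$$\mu_kw(J\setminus S)+\sum_{a\ge0}q_{ka}V(S\cup\{k\},t\oplus a).$$

Fix an optimal move for every state $(S,t)$.

We grow the plan from the state $(\emptyset,0)$. States with $S=J$ become leaves. If the optimal move in $(S,t)$ is a wait or a large job, the node receives that label. Otherwise the node is a batch $G$, built as follows. Start with $G=\emptyset$. As long as $\mu(G)<\eta$ and the optimal move in $(S\cup G,t)$ is a small job, add that job to $G$. Then $\mu(G)\le2\eta$. In every case, $x^v$ is the indicator vector of the resulting ideal $S'$, and child $a$ has state $(S',t\oplus a)$. Conditions (P1)–(P5) hold.

On any path, at most $K$ nodes advance the clock, and at most $K^3$ nodes have $d^v[J]\ge\eta$. Any other node is a batch that is followed by a wait, a large job, or a leaf. The depth is therefore at most $2K+2K^3+1\le5K^3$.

At a wait or a large job, $V(S,t)$ equals $b_vw(J\setminus S)$ plus the expectation of $V$ at the child. At a batch, expand the recursion for $V$ along the jobs of $G$, always following outcome 0. Each step of this expansion, and its end, is reached with probability at least $1-\lambda_v$. Monotonicity of $V$ gives

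$$\begin{aligned}V(S,t)&\ge(1-\lambda_v)\Big(\mu(G)w(J\setminus S')+\sum_{a\ge1}\pi_{va}V(S',t\oplus a)+V(S',t)\Big)\\&\ge b_vw(J\setminus S)+\sum_{a\ge0}\pi_{va}V(S',t\oplus a)-\big(\mu(G)w(G)+\lambda_v\mu(G)+2\lambda_v^2\big).\end{aligned}$$

Here $\lambda_v\le2\tau^2$, and the $\lambda_v$ on a path sum to at most $K$ by (3). The subtracted terms on a path thus sum to at most $2\tau^3+2\tau^2+4\tau\le8\tau$. Telescoping under the nominal law proves the lemma. □

The value of a plan is not linear in $x$, but it depends on few linear quantities. Fix a shape, and let $X$ be the polytope defined by (P1)–(P4). The *signature* $\sigma(x)$ of $x\in X$ lists, for all nodes $v$, the numbers $d^v[J]$, $\sum_kw_kd^v_k$, and $\sum_kq_{ka}d^v_k$ for $a\ge1$. It is linear in $x$. After padding with zeros it lies in $[0,K]^D$, where $D$ depends only on $K$.

The value is a polynomial in the signature, and this polynomial belongs to a finite family that depends only on $K$. So there is a constant $\theta=\theta(K)\in(0,\eta]$ such that signatures at Euclidean distance at most $\theta$ give values that differ by at most $\tau$. Put $T=\lceil4K^2D/\theta^2\rceil$. Fix a finite grid in $[0,K]^D$ that has a point within distance $\theta/4$ of every point of this cube. We approach each grid point by the standard greedy averaging procedure.

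> **Algorithm PLAN**
>
> *Input:* a normalized instance.
>
> *Output:* a plan.
>
> 1. For every shape with $X\ne\emptyset$ and every grid point $g$, set $s_0=0$ and do the following for $i=1,\dots,T$. Find a 0/1 point $x_{(i)}\in X$ that minimizes $\langle s_{i-1},\sigma(x)\rangle$ over $X$ up to an additive error of $\theta\|s_{i-1}\|/4$. Set $s_i=s_{i-1}+\sigma(x_{(i)})-g$.
> 2. Among the averages $\frac1T\sum_ix_{(i)}$ that satisfy (P5), return one of least value.

**Lemma 3.** *Algorithm PLAN runs in almost linear time. It returns a plan of value at most $\mathrm{OPT}+9\tau$ whose entries are multiples of $1/T$.*

*Proof.* Let $x^*$ be the plan of Lemma 2. Consider its shape and a grid point with $\|g-\sigma(x^*)\|\le\theta/4$. Then $\langle s_{i-1},\sigma(x_{(i)})-g\rangle\le\theta\|s_{i-1}\|/2$, so

$$\|s_i\|^2\le(\|s_{i-1}\|+\theta/2)^2+K^2D.$$

By induction, $\|s_i\|\le i\theta/2+K\sqrt{Di}$. To compare the average with $x^*$ itself, put $u=\sigma(x^*)-g$ and $s_i'=s_i-iu$. The choice of $x_{(i)}$ gives more precisely

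$$\|s_i\|^2\le\|s_{i-1}\|^2+2\langle s_{i-1},u\rangle+\tfrac\theta2\|s_{i-1}\|+K^2D,$$

but the triangle inequality already suffices: $\|s_T'\|/T\le\theta/2+\theta/2+\theta/4<2\theta$. We run the algorithm with $\theta$ replaced by $\theta/2$ throughout, including in the definitions of $T$ and of the grid. The signature of the average is then within $\theta$ of $\sigma(x^*)$. Hence the average satisfies (P5) and has value at most $\mathrm{OPT}+9\tau$.

Apart from the bounds $0\le x\le1$, the polytope $X$ is described by comparisons between two variables and by fixing variables to 0 or 1. It is therefore integral, and linear optimization over it is a closure problem. This takes one minimum cut computation [Pic76] in a network of size $O(N)$. The permitted error lets us scale and round the objective coefficients to integers of magnitude $O(n)$. Maximum flows with polynomially bounded integer capacities can be computed deterministically in time $N^{1+o(1)}$ [BCK+23, Theorem 1.1]. The number of calls depends only on $K$. □

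From now on, $x$ denotes this plan.

## 4 Slow Motion without Knowing the Future

Slowing the plan down by a factor $1/\alpha$, as in [SS97], gives the vectors

$$z^v_k=\min\{1,x^v_k/\alpha\}.$$

They obey the precedence constraints only in the soft sense of (P2). We redistribute the work so that a job begins only after its predecessors have ended. The redistribution at a node must serve all continuations of the path at once.

**Lemma 4.** *Let $\alpha\in\{1/T,2/T,\dots,1\}$. One can compute in almost linear time vectors $y^v\in[0,1]^J$, nondecreasing along every path, such that for all nodes $v$:*

*a) $y^v[J]=z^v[J]$;*

*b) $y^v_k=z^v_k$ whenever $z^v_k\in\{0,1\}$;*

*c) if $j\prec k$ and $y^v_k>0$, then $y^v_j=1$.*

*Proof.* Say that $y$ *dominates* $z$ if $y[S]\ge z[S]$ for every ideal $S$. We proceed from the root downward, maintaining a), c), and domination. Let $\bar y,\bar z$ be the vectors of the parent, or 0 at the root, and let $z=z^v\ge\bar z$.

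Number the jobs in topological order. Among the vectors $y$ with $\bar y\le y\le\mathbf 1$ that dominate $z$, choose one that minimizes $y[J]$ and, subject to this, $\sum_kk\mu_ky_k$. The set in question is compact and contains $\mathbf 1$.

The function $S\mapsto(y-z)[S]$ is modular and nonnegative on ideals. The ideals on which it vanishes are therefore closed under union. Let $S^*$ be the largest of them. For $k\notin S^*$ we have $y_k=\bar y_k$, since otherwise $y_k$ could be decreased. Thus

$$0\le(y-z)[J]=(\bar y-z)[J\setminus S^*]\le(\bar y-\bar z)[J\setminus S^*]=-(\bar y-\bar z)[S^*]\le0,$$

which proves a).

Suppose that $j\prec k$, $y_j<1$, and $y_k>0$. Then $\bar y_j<1$, so $\bar y_k=0$, and we can move a little work from $k$ to $j$. This preserves domination, because every ideal containing $k$ contains $j$. It also preserves $y[J]$ and lowers the second objective, a contradiction. This proves c).

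By (P2), the sets $\{k:z_k=1\}$ and $\{k:z_k>0\}$ are ideals. Domination forces $y=1$ on the first. Together with a), it forces $y=0$ outside the second. This proves b).

To obtain the running time, merge all jobs $k$ with the same vector $(x^v_k)_v$ into one class, whose mean is the sum of their means. By Lemma 3, the number of classes is bounded in terms of $K$. Let a class precede another one if its vector is coordinatewise at least as large. Carry out the construction for the classes, which takes a constant number of linear programs of constant size. Then hand out the work of each class to its members, filling them one by one in topological order. Properties a)–c) and monotonicity carry over to the jobs. □

> **Algorithm STRETCH**
>
> *Input:* the plan $x$.
>
> *Output:* a job sequence, chosen adaptively.
>
> 1. Choose $\alpha=i/T$ with probability $2i/(T(T+1))$, for $i=1,\dots,T$. Compute the vectors $y^v$ of Lemma 4.
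> 2. Draw independent uniform thresholds $U_k\in(0,1]$ for $k\in J$.
> 3. Walk from the root to a leaf. At node $v$, run in topological order all remaining jobs with $y^v_k\ge U_k$. If $v$ is labeled with a large job $k$, take the outcome $K\min\{P_k,1\}$. If $v$ is a batch, draw the outcome from $\pi_v$ with fresh randomness.

By Lemma 4 c), the sequence respects the precedence constraints. By b), each large job runs at the node that carries its label. The path has the nominal law. It is independent of $\alpha$, of the thresholds, and of the processing times of the small jobs.

**Lemma 5.** *If $\sum_{k\in J_s}E(P_k^2)\le2\tau$, then Algorithm STRETCH satisfies $E(C_j)\le2Z_j+7\sqrt\tau$ for every job $j$.*

*Proof.* Job $j$ runs no later than at node $v=v_j(\alpha)$. Given $\alpha$ and the path, the means of the jobs run up to and including $v$ have expected sum

$$y^v[J]=z^v[J]\le x^v[J]/\alpha.\tag{4}$$

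It remains to bound the idle time. By (P3) and Lemma 4 b), a job run at node $u$ is released by time $t_u$. So (1) gives

$$I_j\le\max_{u\text{ up to }v}\big(t_u-\text{total processing time of the jobs run before node }u\big).\tag{5}$$

The expression in parentheses is 0 at the root, and it can grow only when the clock advances. Besides the root, we thus need to consider only the at most $K$ nodes $u$ whose clock exceeds that of their parent.

Let $R_u$ be the set of small jobs run before node $u$. Let $A_u$ be $\tau$ times the sum of the outcomes of the batches before $u$. Then $t_u$ is at most $W_u+A_u$ plus the processing time of the large jobs run before $u$. The expression in (5) is therefore at most $W_v+A_u-P(R_u)$. By Lemma 4 a) and b), the parent's vector $\bar y^u$ satisfies $\bar y^u[J_s]\ge\bar x^u[J_s]$. Hence

$$A_u-P(R_u)\le\big(A_u-\bar x^u[J_s]\big)+\big(\bar y^u[J_s]-\mu(R_u)\big)+\big(\mu(R_u)-P(R_u)\big).$$

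We bound the expected maximum of the positive part of each term.

*First term.* The contribution of a batch $u'$ to $A_u$ has conditional mean at most $d^{u'}[J_s]$ and conditional second moment at most $\sum_kd^{u'}_kE(P_k^2)$. So the term is bounded above by a martingale with second moment at most $2\tau$. Doob's inequality gives the bound $2\sqrt{2\tau}$.

*Second term.* Given $\alpha$ and the path, it has mean zero and variance at most $\sum_{k\in J_s}\mu_k^2\le\eta$. Its largest absolute value over at most $K$ nodes has expectation at most $\sqrt{K\eta}=\tau$.

*Third term.* Given $\alpha$, the path, and the thresholds, it is a partial sum of independent centered variables taken in a fixed order. Doob's inequality again gives $2\sqrt{2\tau}$.

Altogether, $E(I_j)\le E(W_v)+7\sqrt\tau$. With (2) and (4) we get

$$E(C_j)-7\sqrt\tau\le E\Big(\frac{B_{v_j(\alpha)}}{\alpha}\Big)=\frac2{T+1}\sum_{i=1}^TE\big(B_{v_j(i/T)}\big)=\frac{2T}{T+1}Z_j.$$

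The last step uses that the entries of $x$ are multiples of $1/T$. □

**Theorem 6.** *Fix $\varepsilon>0$ and $\Delta\ge0$. Consider $1|\,r_j,prec\,|E(\sum w_jC_j)$ with independent, explicitly given processing times that satisfy $\mathrm{Var}(P_j)\le\Delta\mu_j^2$. A randomized policy of cost at most $(2+\varepsilon)\mathrm{OPT}$ can be computed and executed in almost linear time.*

*Proof.* Apply Lemma 1 with $\rho=2$, choosing also $K\ge1+\Delta$. By part b), each normalized instance satisfies $\sum_{k\in J_s}E(P_k^2)\le(1+\Delta)\eta+\tau\le2\tau$. By Lemmas 3 and 5, STRETCH costs at most twice its optimum plus $25\sqrt\tau$. Now use part a). □

## 5 An $(e+\varepsilon)$-Approximation for Arbitrary Variances

Lemma 5 treats small jobs as interchangeable, which is not justified without a variance bound. We now keep each job tied to its own share of the plan.

A job is run once a $\gamma$-fraction of it is done in the plan. For the first $\gamma$-fraction, the outcomes of the batches use a simulated copy of the job. For the rest, they use its true processing time. The machine has already spent this time, so the rest causes no idling.

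> **Algorithm STAND-IN**
>
> *Input:* the plan $x$.
>
> *Output:* a job sequence, chosen adaptively.
>
> 1. Draw $\gamma\in(0,1]$ with density $f(\gamma)=e-e^\gamma$.
> 2. For each small job $k$, independently draw a uniform threshold $U_k\in(0,1]$ and a copy $P_k'$ of $P_k$. Let $Y_k$ denote $P_k'$ if $U_k\le\gamma$, and $P_k$ otherwise.
> 3. Walk from the root to a leaf. At node $v$, run in topological order all remaining jobs with $x^v_k\ge\gamma$. If $v$ is labeled with a large job $k$, take the outcome $K\min\{P_k,1\}$. If $v$ is a batch, take the outcome
> $$K\min\Big\{1,\sum_{k:\ \bar x^v_k<U_k\le x^v_k}Y_k\Big\}.\tag{6}$$

If (6) uses $P_k$, then $x^v_k>\gamma$, so $k$ has been run. Hence the algorithm defines a policy, and it is feasible by (P2).

For each fixed $\gamma$, the variables $U_k$, the variables $Y_k$, and the processing times of the large jobs are mutually independent, and $Y_k$ is distributed as $P_k$. The law of the path thus does not depend on $\gamma$. We write $\tilde E$ for expectation under this law.

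**Lemma 7.** *This law is within total variation distance $4\tau$ of the nominal law. Consequently, $\tilde E(\Phi_j)\le Z_j+8\tau$.*

*Proof.* We use Le Cam's coupling [LeC60]. Represent a small job $k$ by a point at $U_k$ with mark $Y_k$ if $Y_k>0$, and by no point otherwise. Replace this by a Poisson process of rate $q_k$ on $(0,1]$, with independent marks distributed as $P_k$ given $P_k>0$. The two can be coupled to agree except with probability $q_k(1-e^{-q_k})\le q_k^2$. By (3), these probabilities sum to at most $\tau$.

In the Poisson model, the points read at a batch $v$ are independent of the walk that led to $v$. There is no such point with probability $e^{-\lambda_v}\ge\pi_{v0}$. For $a\ge1$, there is exactly one point and it gives outcome $a$ with probability $\pi_{va}e^{-\lambda_v}\ge(1-\lambda_v)\pi_{va}$. So the law of the outcome is within distance $\lambda_v^2$ of $\pi_v$.

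On every path, the batches satisfy $\sum_v\lambda_v^2\le3\tau^2K=3\tau$. Coupling the walks node by node proves the first claim. The second follows from $0\le\Phi_j\le2$. □

The density $f$ is the one implicit in the $e$-approximation algorithm of [SS97]. The next lemma is their calculation in the form we need. Put

$$c(\gamma,\xi)=\min\{\gamma,\xi\}+\mathbf 1(\xi\ge\gamma).$$

**Lemma 8.** *Every nondecreasing function $\xi:(0,1]\to[0,1]$ satisfies*

$$\int_0^1f(\gamma)\,c(\gamma,\xi(\gamma))\,d\gamma\le e\int_0^1\xi(\alpha)\,d\alpha.$$

*Proof.* For a number $\xi\in[0,1]$, the identity $(\gamma e^\gamma)'=(1+\gamma)e^\gamma$ yields $\int_0^\alpha e^{\gamma-\alpha}c(\gamma,\xi)\,d\gamma=\min\{\xi,\alpha\}$. Moreover, $f(\gamma)=e\int_\gamma^1e^{\gamma-\alpha}d\alpha$, and $c$ is nondecreasing in its second argument. The left-hand side is therefore at most

$$e\int_0^1\!\int_0^\alpha e^{\gamma-\alpha}c(\gamma,\xi(\alpha))\,d\gamma\,d\alpha\le e\int_0^1\xi(\alpha)\,d\alpha.\qquad\square$$

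**Lemma 9.** *Algorithm STAND-IN satisfies $E(C_j)\le eZ_j+23\tau$ for every job $j$.*

*Proof.* Condition on $\gamma$. Job $j$ runs at $v=v_j(\gamma)$, and (5) holds by (P3). The clock $t_u$ is at most $W_u$, plus the processing time of the large jobs run before $u$, plus the sum of $Y_k$ over the small jobs with $U_k\le\bar x^u_k$. If such a job has $U_k>\gamma$, then it was run before $u$ and $Y_k=P_k$, so its term cancels in (5). Hence

$$I_j\le W_v+\sum_{k\in J_s}Y_k\,\mathbf 1\big(U_k\le\min\{\gamma,x^v_k\}\big).$$

Fix $k\in J_s$, and let $u=v_k(U_k)$. The path up to $u$ does not depend on $Y_k$, and $U_k\le x^v_k$ holds exactly when $\bar x^u_j<\gamma$. The indicator is thus independent of $Y_k$. Given $Y_k=0$, the whole path is independent of $U_k$. The $k$th summand therefore has expectation

$$\mu_k\,E\big(\min\{\gamma,x^v_k\}\mid Y_k=0\big)\le\mu_k\big(\tilde E(\min\{\gamma,x^v_k\})+q_k\big).$$

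Every job run no later than $j$ has $x^v_k\ge\gamma$. So (2) and (3) give

$$E(C_j\mid\gamma)\le\tilde E\Big(W_{v_j(\gamma)}+\sum_{k\in J}\mu_k\,c\big(\gamma,x_k^{v_j(\gamma)}\big)\Big)+\tau^2.$$

Since the law of the path does not depend on $\gamma$, we can integrate over $\gamma$ for each path separately. For the waits we use $f\le e$. For each job $k$ we apply Lemma 8 to $\xi(\gamma)=x_k^{v_j(\gamma)}$. With Lemma 7, this yields

$$E(C_j)\le e\,\tilde E(\Phi_j)+\tau^2\le eZ_j+23\tau.\qquad\square$$

**Theorem 10.** *Fix $\varepsilon>0$. For $1|\,r_j,prec\,|E(\sum w_jC_j)$ with independent, explicitly given processing times, a randomized policy of cost at most $(e+\varepsilon)\mathrm{OPT}$ can be computed and executed in almost linear time.*

*Proof.* By Lemmas 3 and 9, STAND-IN costs at most $e\,\mathrm{OPT}+48\tau$ on a normalized instance. Apply Lemma 1 with $\rho=e$. □

## 6 Jobs without Precedence Constraints

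A common threshold is needed only to respect the precedence constraints. Without them, each job can use its own threshold, and no copies are required.

**Theorem 11.** *Fix $\varepsilon>0$. For $1|\,r_j\,|E(\sum w_jC_j)$ with independent, explicitly given processing times, a randomized policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed and executed in almost linear time.*

*Proof.* In a normalized instance, draw independent uniform thresholds $U_k\in(0,1]$ for all jobs. Walk through the plan as in STAND-IN, but with $Y_k=P_k$, and run each job $k$ at node $v_k(U_k)$. Lemma 7 applies to this walk. Let $v=v_j(U_j)$. All processing times now cancel in (5), so $I_j\le W_v$. By (2),

$$E(C_j)\le E(W_v)+\sum_k\mu_k\Pr(U_k\le x^v_k).$$

Fix $k$, and set the processing times of the small jobs among $j$ and $k$ to zero. By (3), this changes the path with probability at most $2\tau^2$. It also makes the path independent of $(U_j,U_k)$. The joint law of the original path and $(U_j,U_k)$ is therefore within total variation distance $4\tau^2$ of the product of its two marginals.

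Under the product law, $W_v$ has expectation $\tilde E\big(\int_0^1W_{v_j(\alpha)}d\alpha\big)$. For $k\ne j$, the event $U_k\le x^v_k$ has probability $\tilde E\big(\int_0^1x_k^{v_j(\alpha)}d\alpha\big)$. The same holds for $k=j$ if $j$ is large. If $j$ is small, its own term is at most $\eta$. Hence

$$E(C_j)\le\tilde E(\Phi_j)+8\tau^2+\eta\le Z_j+17\tau.$$

Lemma 3 and Lemma 1 with $\rho=1$ complete the proof. □

For fixed processing times, an approximation scheme for this problem is due to Afrati et al. [ABC+99]. For random processing times we are aware only of constant-factor guarantees; see [MSU99, Jäg22].
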